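# The Utility Cost of Unbiased Reconstruction Robustness: Order-Optimal Local Frequency Estimation against Perfect Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Reconstruction Robustness (U-ReRo) measures how much better an attack performs on a participant than on a fresh record. It was proposed so that noise could be calibrated to attack risk with little loss of utility. Existing U-ReRo bounds evaluate a given mechanism or privacy budget. They leave open how accurate the *best* mechanism with advantage γ can be.

We answer this question for frequency estimation under ε-local differential privacy (LDP), with squared error and adversaries who aim at perfect reconstruction. Consider any distribution with full support on m records, none of which has probability above 1/2, and any auxiliary knowledge that is a known function of the target. As the number n of users grows, the optimal error in a neighborhood of that distribution is, up to universal constants,

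$$\frac1n\left[\frac{m\,e^\varepsilon}{(e^\varepsilon-1)^2}+\frac1\gamma\Big(1+\frac{\Lambda}{e^\varepsilon-1}\Big)\right].$$

Here Λ is explicit. For ε ≤ 1 it is within a factor e of the exponential of the order-1/2 Rényi entropy of the auxiliary knowledge. The lower bound covers sequentially interactive protocols and arbitrary estimators. A two-round protocol attains it without knowing the distribution, with the advantage averaged over the other users' records. We obtain exact constants in two special cases. We also give a distribution on which the standard frequency oracles lose a factor of order min{m, 1/γ} at ε = 1.

## 1. Introduction

A privacy budget is hard to interpret, whereas the success of an attack is concrete. This has led to proposals to calibrate mechanisms against reconstruction attacks [3]. Raw success also counts what the adversary could infer about people who never took part. U-ReRo [15] subtracts that baseline. Sauer's thesis [22] extends the metric to target-specific auxiliary knowledge (*aux*), proves bounds on it, and evaluates it on LDP protocols.

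The purpose of this program is to gain utility, but its theorems only bound risk. A practitioner who accepts advantage γ still does not know which protocol to use, what accuracy to expect, or how much a better-informed adversary costs. There is also a conceptual question. U-ReRo discounts population-level inference, so can a collector learn the population while keeping U-ReRo negligible?

We settle these questions for frequency estimation with squared error and perfect reconstruction. Our contributions are:

- **The optimal trade-off.** We determine the asymptotic local minimax error up to universal constants. The result holds for all ε and γ, all deterministic *aux*, and all full-support priors with largest mass at most 1/2 (Theorem 1). The lower bound allows sequential interaction and biased estimators.
- **Exact limits.** Let κ_π = Σπ_z². Every randomizer with an unbiased decoder, differentially private or not, has variance at least (1−κ_π)²/γ. Without the LDP constraint this is attained whenever γ ≤ 1−κ_π. For a uniform prior without *aux*, we give a curve on which subset selection with enlarged subsets is exactly optimal (Theorem 3).
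- **Matching protocols.** A non-interactive protocol is order-optimal when the prior is known (Theorem 4). For large n, two rounds suffice when it is unknown, with the advantage averaged over the other users (Theorem 5).
- **A separation.** On an explicit prior, the frequency oracles audited in [22] need variance Ω(m/γ) at ε = 1, while O(m + 1/γ) is achievable (Corollary 1). Lowering their budget or subsampling their users does not close the gap.

The second item answers the conceptual question. To match the squared error of N raw records, an unbiased local protocol must give the adversary a total advantage of at least (1−κ_π)N, summed over users.

## 2. Related Work

### 2.1. Bounds on Attack Success

Balle et al. [3] introduced reconstruction robustness, and Guerra-Balboa et al. [15] added the baseline correction. The *aux*-aware metric comes from [22] and is developed further in [14]. We claim no novelty for the optimal attack in Lemma 1, a version of which we recall from [14]. Kulynych et al. [19] bound several attack types through f-DP and use the bounds to calibrate noise. These works start from a mechanism or guarantee and bound its risk. We optimize over mechanisms.

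That accuracy forces leakage is familiar from tracing attacks [9]. Recent central-model results concern reconstruction in stochastic convex optimization [20] and in private linear regression [8].

### 2.2. Optimal Local Protocols

Under LDP alone, extremal mechanisms [18] and optimal frequency estimation [21, 24] are well understood. This accounts for the first term of our formula. Ghazi and Issa [11] study LDP together with a total variation constraint, and Acharya et al. [1] let the privacy constraint depend on the pair of inputs.

The closest work compares protocols by attack success. Gursoy et al. [16] and Gonze et al. [13] analyze existing protocols. Arcolezi and Gambs [2] retune their parameters, including the subset size, to balance attack success against error. We know of no earlier matching bounds over all protocols for a general prior or *aux*. For a uniform prior without *aux*, the order 1/γ parallels known communication bounds [5], with 1+mγ in place of the number of messages.

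### 2.3. Techniques

We use Fisher information as in [4, 5], the van Trees argument [12], and the idea behind the Bhatia–Davis variance inequality [6]. The quantity Λ is built from the K-functional between ℓ₁ and ℓ₂ [17], which also appears in distribution testing [7]. Reporting values that a user probably does *not* hold is the idea of negative surveys [10]. Choosing a randomizer from a pilot estimate follows [23].

## 3. Background

The data domain 𝒵 has size m ≥ 2, and π is a distribution on it with full support. For a vector f we write π(f) = ⟨π,f⟩. The symbol ≲ hides a universal constant. Throughout,

$$g=e^\varepsilon-1,\qquad b=1-e^{-\varepsilon}=\frac{g}{1+g},\qquad \kappa_\pi=\sum_z\pi_z^2 .$$

### 3.1. Local Frequency Estimation

A randomizer Q is **ε-LDP** if Q(θ|z) ≤ e^ε Q(θ|z′) for all reports θ and records z, z′. For continuous reports, read densities. A **decoder** ψ maps reports to ℝ^𝒵. It is unbiased if 𝔼[ψ(θ)|z] = e_z for every z, where e_z is the z-th unit vector. Its **variance** is V = 𝔼‖ψ(θ)−π‖² for a record drawn from π. Averaging the decoder over n independent users gives squared error V/n.

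Let q = Σ_z π_z Q(·|z) and

$$u_z(\theta)=\frac{Q(\theta|z)}{q(\theta)}-1,\qquad I_z=\mathbb E\,u_z^2 .$$

Expectations of functions of u are taken over θ ∼ q. We have

$$\mathbb E\,u_z=0,\qquad \pi(u)=0,\qquad -b\le u_z\le g. \tag{3.1}$$

An unbiased decoder satisfies 𝔼[(ψ_z−π_z)u_z] = 1−π_z. Cauchy–Schwarz gives V ≥ Σ_z(1−π_z)²/I_z. A second application gives, for any weights μ_z > 0,

$$V\ \ge\ \frac{\big(\sum_z(1-\pi_z)\sqrt{\mu_z}\big)^2}{\sum_z\mu_zI_z}. \tag{3.2}$$

### 3.2. Aux-Aware U-ReRo

The adversary knows a(z) for the target z. We call the fibers of a **groups**.

**Definition 1 (Advantage, after [22, Definition 9]).** *Let Z, Z′ ∼ π be independent and let θ ∼ Q(·|Z). Then*

$$\mathrm{Adv}_\pi(Q)=\sup_A\Big(\Pr[A(\theta,a(Z))=Z]-\Pr[A(\theta,a(Z'))=Z']\Big),$$

*where A ranges over all attacks with values in 𝒵.*

This is the least γ for which Q is Aux-Aware (0,γ)-U-ReRo under perfect reconstruction. Define

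$$H(u)=\sum_G\ \max_{z\in G}\,(\pi_zu_z)_+ ,$$

where the sum is over groups. The function H is monotone, subadditive and positively homogeneous. For f ≥ 0 it satisfies H(f) ≤ π(f).

**Lemma 1 (Optimal attack).** *Adv_π(Q) = 𝔼H(u).*

**Proof 1.** The advantage of A equals

$$\mathbb E\sum_G\sum_{z\in G}\pi_zu_z\,\mathbf 1[A(\theta,G)=z].$$

For each θ and G, the adversary can choose the best record in G, or obtain zero by naming a record outside G. If there is only one group, the maximum is already nonnegative because π(u) = 0. ∎

For any other loss, threshold or *aux*, the success probability is a [0,1]-valued function of (z,θ). Its advantage is therefore at most 𝔼Σ_z(π_z u_z)₊. Thus the case a(z) = z protects against all these attacks at once.

A **protocol** queries n users with i.i.d. records, once each. User i applies an ε-LDP randomizer Q_i, which may depend on earlier reports and on public randomness. The estimate π̂ is any function of the transcript.

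The advantage against user i is 𝔼 Adv_π(Q_i). This is the best advantage of an adversary who sees the transcript and all other records, averaged over those records, since later reports can be simulated from the earlier ones and the other records. The **advantage of the protocol** is the average over users. A guarantee for every fixed choice of the other records, as in [22], implies this averaged guarantee. For non-interactive protocols, the other records play no role.

## 4. The Optimal Trade-off

A record has **level** j if 2^{−j−1} < π_z ≤ 2^{−j}. A **cell** is the nonempty set of all records of one level in one group.

**Definition 2 (Effective size of the auxiliary knowledge).** *For a group G, let*

$$k_G=\max\Big\{\sum_{C\subseteq G}\sqrt{c_C\,\pi(C)}\ :\ 0\le c_C\le1,\ \ \sum_{C\subseteq G}c_C\le e^\varepsilon\Big\},$$

*where C ranges over cells. Set*

$$\Lambda=\Big(\sum_Gk_G\Big)^2,\qquad \Psi=\frac m{gb}+\frac1\gamma\Big(1+\frac\Lambda g\Big).$$

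Let Λ₀ = (Σ_G √π(G))², the exponential of the order-1/2 Rényi entropy of a(Z). The choice c_C = π(C)/π(G) and Cauchy–Schwarz give

$$1\le\Lambda_0\le\Lambda\le\min\{e^\varepsilon\Lambda_0,\ m\}. \tag{4.1}$$

**Theorem 1 (Optimal error under U-ReRo).** *Let 0 < ε < ∞ and 0 < γ ≤ 1. Let a be any function on 𝒵, and let π have full support with max_z π_z ≤ 1/2. Let 𝒩 be the set of distributions π′ with π/2 ≤ π′ ≤ 2π. Define*

$$R_n=\inf\ \sup_{\pi'\in\mathcal N}\ \mathbb E_{\pi'}\|\hat\pi-\pi'\|^2,$$

*where the infimum is over protocols whose advantage is at most γ at every π′ ∈ 𝒩. Then*

$$\frac{\Psi}{88}\ \le\ \liminf_{n\to\infty}nR_n\ \le\ \limsup_{n\to\infty}nR_n\ \lesssim\ \Psi .$$

The two bounds are Theorems 2 and 5. Table 4.1 lists special cases, which follow from (4.1) and Definition 2.

| Setting | Order of the optimal n · error |
|---|---|
| No *aux* | m/(gb) + 1/(bγ) |
| Any *aux*, ε ≤ 1 | m/ε² + Λ₀/(εγ) |
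| Any *aux*, uniform prior | m/(gb) + (1 + Λ₀/g)/γ |
| All attacks, a(z) = z | m/(gb) + (1 + (Σ_z√π_z)²/g)/γ |

Table 4.1: Special cases under the assumptions of Theorem 1.

Sauer [22] remarks that a rare surname may help an adversary more than a common one. Theorem 1 gives the corresponding utility cost. For ε ≤ 1, an *aux* value of probability w contributes √w to √Λ₀, which for rare values far exceeds its share of the population.

## 5. Lower Bounds

### 5.1. Bounds for Every Prior

We first show that a small advantage limits the information in a report.

**Lemma 2 (Information inequalities).** *Let (c_C) attain the maxima in Definition 2. For z in a cell C of level j, put λ_z = c_C 2^{−j}/|C|. Then Σ_z√λ_z ≥ √Λ. Moreover, let Q be ε-LDP, and compute I_z and γ_Q = Adv(Q) under any π′ ∈ 𝒩. Then*

$$\text{(i) } I_z\le gb,\qquad \text{(ii) } \sum_z\pi_z'^{\,2}I_z\le b\gamma_Q,\qquad \text{(iii) } \sum_z\lambda_zI_z\le20\,g\gamma_Q .$$

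*Inequality (ii) also holds without LDP, with b = 1.*

**Proof 2.** The first claim follows from |C|2^{−j} ≥ π(C). For (i), expand 𝔼(g−u_z)(u_z+b) ≥ 0.

For (ii), put v_z = π′_z u_z and T = max_z v_z, so that T ≤ H(u). Sum the inequalities (T−v_z)(v_z+bπ′_z) ≥ 0 over z. Since Σv_z = 0,

$$\|v\|^2\le bT-b\sum_z\pi'_zv_z .$$

The last sum has expectation zero, so Lemma 1 gives (ii).

For (iii), let T_G = max_{z∈G}(v_z)₊. A record of level j in G satisfies (u_z)₊ ≤ min{g, 2^{j+2}T_G}. Hence

$$\sum_{z\in G}\lambda_z(u_z)_+^2\le\sum_j\min\{g^22^{-j},\ 16\cdot2^jT_G^2\}\le16\,gT_G .$$

For the last step, split the sum at 2^j = g/(4T_G). Each geometric part is at most 8gT_G.

For the negative parts, (3.1) gives

$$\mathbb E(u_z)_-^2\le b\,\mathbb E(u_z)_-=b\,\mathbb E(u_z)_+\le b\,2^{j+2}\,\mathbb ET_G .$$

Their λ-weighted sum over G is at most 4b e^ε 𝔼T_G = 4g 𝔼T_G. Add the two parts and sum over groups. ∎

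**Theorem 2 (Lower bound for arbitrary protocols).** *For every full-support π,*

$$\liminf_n nR_n\ge\frac{(1-\kappa_\pi)^2}{b\gamma}.$$

*If max_z π_z ≤ 1/2, then also liminf nR_n ≥ Ψ/88.*

**Proof 3.** Fix 0 < ν < 1/3. Draw independent variables x_z from smooth densities that have compact support in ((1−ν)π_z, (1+ν)π_z) and finite Fisher information F_z. Put s = Σx_z and π′ = x/s, which lies in 𝒩. Run the protocol on data from π′.

The derivative in x_z of the log-likelihood of report i is u_{i,z}/s. Given x, these derivatives are martingale differences. Let Ī_z = n^{−1}Σ_i 𝔼u_{i,z}², where the expectation includes x.

Let S_z be the derivative in x_z of the joint log-density of x and the transcript. Then 𝔼S_z² ≤ (nĪ_z+F_z)/(1−ν)². Integration by parts gives

$$\mathbb E[(\hat\pi_z-\pi'_z)S_z]=\mathbb E\,\frac{\partial\pi'_z}{\partial x_z}=\mathbb E\,\frac{1-\pi'_z}{s}.$$

By Cauchy–Schwarz,

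$$n\,\mathbb E\|\hat\pi-\pi'\|^2\ge\sum_z\frac{\beta_z^2}{\bar I_z+F_z/n},\qquad \beta_z=(1-\nu)\,\mathbb E\frac{1-\pi'_z}{s}.$$

If every admissible protocol satisfies Σμ_z Ī_z ≤ M, another application of Cauchy–Schwarz yields liminf nR_n ≥ (Σβ_z√μ_z)²/M. Averaging Lemma 2 over users, histories and x supplies three such pairs (μ_z, M):

$$(1,\ mgb),\qquad \Big(\pi_z^2,\ b\gamma\big(\tfrac{1+\nu}{1-\nu}\big)^2\Big),\qquad(\lambda_z,\ 20g\gamma).$$

Let ν → 0, so that β_z → 1−π_z. The second pair proves the first claim. If max π_z ≤ 1/2, the three bounds are at least m/(4gb), 1/(4γ) and Λ/(80gγ). Their maximum is at least Ψ/88. ∎

### 5.2. Exact Constants

**Theorem 3 (Exact trade-offs).** *Let Q have advantage at most γ and an unbiased decoder of variance V.*

1. *For every full-support π and every aux, V ≥ (1−κ_π)²/γ. If LDP is not required and γ ≤ 1−κ_π, equality is attainable.*
2. *Suppose that Q is ε-LDP, π is uniform, there is no aux, and γ ≤ g/(2m). Then*

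$$V\ge\frac{(m-1)^2\,e^\varepsilon}{m^2\,\gamma\,(g-m\gamma)}.$$

*For every integer s with m/(e^ε+1) ≤ s < m, subset selection with subset size s attains this bound at*

$$\gamma=\gamma_s=\frac{g(m-s)}{m(m+sg)}.$$

**Proof 4.** *Part 1.* Combine (3.2), for μ_z = π_z², with Lemma 2(ii). For equality, reveal the record with probability p = γ/(1−κ_π) and otherwise report ⊥. Decode z as π+(e_z−π)/p and ⊥ as π. This decoder is unbiased with variance (1−κ_π)/p. A report z has H(u) = 1−π_z, so the advantage is p(1−κ_π) = γ for every *aux*.

*Part 2.* Put v = u/m and T = max_z v_z. LDP gives 1/m+v_z ≥ e^{−ε}(1/m+T). Equivalently, v_z ≥ −T′ with T′ = e^{−ε}(g−mT)/m. Summing (T−v_z)(v_z+T′) ≥ 0 gives

$$\|v\|^2\le e^{-\varepsilon}\,T(g-mT).$$

The right side is concave in T and increasing up to g/(2m). Thus 𝔼‖v‖² ≤ e^{−ε}γ(g−mγ). By (3.2), V ≥ (1−1/m)²/𝔼‖v‖², which proves the bound.

Subset selection reports an s-set with weight e^ε if it contains the record and weight 1 otherwise. Here T = γ_s always, and v takes only the values T and −T′. So the bound on ‖v‖² is an equality.

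All I_z equal a common value I, and 𝔼u_y u_z = −I/(m−1) for y ≠ z. The decoder π+(1−1/m)u/I is therefore unbiased and has variance (1−1/m)²/𝔼‖v‖². Finally, γ_s ≤ g/(2m) is equivalent to s ≥ m/(e^ε+1). ∎

At γ = g/(2m), Part 2 recovers the known LDP bound [21, 24]. To reduce the advantage from there at a fixed ε, one should enlarge the reported subset.

## 6. Optimal Protocols

Matching the lower bound requires care with normalization. A report that makes some records less likely must make others more likely, and that increase is what the adversary collects. We direct these compensating changes to parts of the domain where they contribute little to H.

### 6.1. Building Blocks

We construct the likelihood ratios directly. A **design** with constant K ≥ 1 is a finitely valued random vector U such that

$$\pi(U)=0,\qquad -Kb\le U_z\le Kg,\qquad|\mathbb EU_z|\le Kb .$$

Its **cost** is 𝔼H(U)+H(−𝔼U). For a sum of independent designs, the constants add, the costs are subadditive, and the variances Var⟨h,U⟩ add. Let 𝒯 = {h : Σh_z = 0}.

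**Lemma 3 (From designs to randomizers).** *Let U be a design. Suppose that linear functionals L_ι, vectors d_ι and numbers J_ι > 0 satisfy, for all h ∈ 𝒯,*

$$h=\sum_\iota L_\iota(h)\,d_\iota,\qquad \operatorname{Var}\langle h,U\rangle\ge\sum_\iota J_\iota L_\iota(h)^2 .$$

*Then some ε-LDP randomizer has advantage at most cost(U) and an unbiased decoder with V ≤ 8K² Σ_ι ‖d_ι‖²/J_ι.*

**Proof 5.** Let u equal U/(2K) or −𝔼U/(2K), each with probability 1/2, and let q be its law. Since 𝔼u = 0, the formula Q(u|z) = q(u)(1+u_z) defines a randomizer. Its marginal under π is q. Its likelihood ratios are at most (1+g/2)/(1−b/2) = e^ε. By Lemma 1, its advantage is cost(U)/(4K).

Let Π be the orthogonal projection onto 𝒯 and let 𝒥 = Π𝔼[uuᵀ]Π. For h ∈ 𝒯,

$$h^{\mathsf T}\mathcal Jh\ge\frac{\operatorname{Var}\langle h,U\rangle}{8K^2},$$

so 𝒥 is invertible on 𝒯. Put ψ = π+𝒥^{−1}Πu. Because 𝔼[u|z] = 𝔼[uuᵀ](e_z−π), this decoder is unbiased. Its variance is

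$$\operatorname{tr}\mathcal J^{-1}=\sum_z\ \max_{0\ne h\in\mathcal T}\frac{h_z^2}{h^{\mathsf T}\mathcal Jh}.$$

Cauchy–Schwarz gives h_z² ≤ (Σ_ι d_ι(z)²/J_ι)(Σ_ι J_ι L_ι(h)²), which finishes the proof. ∎

We call J_ι the **information** on L_ι, and ‖d_ι‖²/J_ι its **error**.

A **reservoir** is a nonzero function r: 𝒵 → [0,1]. For a vector N, its compensation by r is

$$N^r=N-\frac{\pi(N)}{\pi(r)}\,r .$$

Then π(N^r) = 0 and

$$\langle h,N^r\rangle=\langle h-\rho_r(h)\pi,\ N\rangle,\qquad\text{where }\ \rho_r(h)=\frac{\langle h,r\rangle}{\pi(r)}. \tag{6.1}$$

For the **global reservoir** r = **1**, the functional ρ_r vanishes on 𝒯.

**Lemma 4 (Boosting).** *Let r be a reservoir and W = π(r). Take finitely many nonzero functions f ≥ 0, called features, whose sum F satisfies F ≤ 1 and π(F) ≤ 4W. Partition them into bundles. For a bundle B, let f_B be the sum of its features and w_B = π(f_B). Choose an amplitude α_B and a flow φ_B with*

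$$b/4\le\alpha_B\le\min\{g,\ W/w_B\},\qquad0<\varphi_B\le b .$$

*Then there is a design U with the following properties.*

1. *−6br ≤ U ≤ Σ_B α_B f_B and −br ≤ 𝔼U ≤ bF.*
2. *Var⟨h,U⟩ ≥ Σ_B (φ_Bα_B/64) Σ_{f∈B} ⟨h−ρ_r(h)π, f⟩².*
3. *cost(U) ≤ Σ_B φ_B (H(f_B) + w_B H(r)/W).*

The largest amplitude, min{g, W/w_B}, is always allowed because w_B ≤ 4W.

**Proof 6.** Activate each bundle independently with probability p_B = φ_B/(8α_B) ≤ 1/2. Define the load as the sum of α_B w_B/W over active bundles. Each summand is at most 1, and the expected load is at most b/2.

If the load exceeds 2, deactivate all bundles. By Markov's inequality applied to the other bundles, B remains active with probability at least p_B/2.

Draw independent uniform bits ξ_f and put

$$N=\sum_{B\text{ active}}\alpha_B\sum_{f\in B}\xi_ff,\qquad U=N^r .$$

We have π(N)/W ≤ min{2, 4g} ≤ 6b and 0 ≤ 𝔼N ≤ Σ_B φ_B f_B/8. These give Property 1. Property 2 follows from (6.1) by conditioning on the active set, since Var ξ_f = 1/4. Property 3 follows from U ≤ N and −𝔼U ≤ (π(𝔼N)/W) r. ∎

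### 6.2. Known Prior

**Theorem 4 (Order-optimal randomizer).** *For every full-support π, every aux, 0 < ε < ∞ and 0 < γ ≤ 1, there is an ε-LDP randomizer with Adv_π ≤ γ and an unbiased decoder with V ≲ Ψ.*

**Proof 7.** Put τ = γ/(1+√(Λ/g)). We build a sum of independent designs.

Each record z will use one reservoir r(z). It receives information on

$$L_z(h)=h_z-\rho_{r(z)}(h)\,\pi_z,\qquad\text{with }d_z=e_z .$$

Each non-global reservoir r in use receives information on

$$L_r(h)=\langle h,r\rangle,\qquad\text{with }d_r=\frac1{\pi(r)}\sum_{z:\,r(z)=r}\pi_ze_z .$$

These functionals and vectors represent every h ∈ 𝒯, as Lemma 3 requires.

*Default parameters.* Unless stated otherwise, a bundle B has the largest allowed amplitude. Let its **price** P_B be an upper bound on H(f_B)+w_B H(r)/W. Let D_B be the sum of ‖d‖² over its features. Set

$$\omega_B=\sqrt{P_BD_B/\alpha_B},\qquad\varphi_B=\min\{b,\ \tau\omega_B/P_B\}.$$

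By Lemma 4, the bundle contributes

$$\text{cost}\le\tau\omega_B,\qquad\text{error}\lesssim\frac{\omega_B}\tau+\frac{D_B}{b\alpha_B}. \tag{6.2}$$

For the global reservoir we take P_B = 2w_B. If also D_B ≤ 16, then

$$\omega_B\lesssim\sqrt{w_B/g}+w_B,\qquad\frac{D_B}{b\alpha_B}\lesssim\frac1{gb}+w_B. \tag{6.3}$$

The second bound holds because α_B = g when g ≤ 1, and b ≥ 1/2 otherwise.

**Step 1: major and minor cells.** If a group G has at most e^ε cells, call them all *major*. Otherwise choose y > 0 with Σ_{C⊆G} min{1, π(C)/y} = e^ε. Call C major if π(C) ≥ y, and *minor* otherwise. Let w_G be the mass of the minor cells in G. Then

$$\sum_{C\subseteq G\text{ major}}\sqrt{\pi(C)}\le k_G,\qquad e^\varepsilon w_G\le k_G^2. \tag{6.4}$$

This is immediate if all cells are major. Otherwise let X be the sum on the left and Y = w_G/√y. The feasible choice c_C = min{1, π(C)/y} gives k_G ≥ X+Y. There are at most X/√y major cells, so e^ε w_G ≤ XY+Y² ≤ k_G².

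**Step 2: major cells.** Order the major cells of all groups by decreasing cardinality. Lay them out from 0 as consecutive intervals of lengths π(C), and let W_C be the right endpoint of C. Comparison with the integral of x^{−1/2} gives

$$\sum_C\frac{\pi(C)}{\sqrt{W_C}}\le2. \tag{6.5}$$

Block l consists of the cells with 2^{−l−1} < W_C ≤ 2^{−l}. For a nonempty block, define r_l on each major cell as the fraction of its interval that lies in (2^{−l−2}, 2^{−l−1}], and as zero elsewhere. Then Σ_l r_l ≤ 1, the mass of r_l is W = 2^{−l−2}, and the block has mass at most 4W.

Fix a cell C of level j in block l. Every cell C′ on which r_l is positive has |C′| ≥ |C|. Its records have mass at most 2π(C′)/|C′|. Hence H(r_l) ≤ 2W/|C|.

A record z ∈ C with π_z > W/g becomes a singleton bundle with the global reservoir. Since W ≥ W_C/4, bound (6.3) gives ω ≲ π_z/√W_C.

Partition the rest of C into pieces of mass at most W/g, merging pieces as long as possible. At most one piece then has mass at most W/(2g). Each piece S becomes a bundle {e_z : z ∈ S} with reservoir r_l and amplitude g. Its price can be taken as 3·2^{−j}, because

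$$H(\mathbf 1_S)+\frac{\pi(S)H(r_l)}W\le2^{-j}+\frac{2\pi(S)}{|C|}\le3\cdot2^{-j}.$$

Thus ω_S ≤ √(6π(S)/g). This is ≲ π(S)/√W_C for every piece but one, and ≲ √(π(C)/g) for the exception.

Apply Lemma 4 once per block. By (6.4) and (6.5), the ω's of this step sum to ≲ 1+√(Λ/g).

**Step 3: minor cells with light records.** Fix a group with w = w_G > 0, and put

$$\omega_G=\sqrt{w/b}\le k_G/\sqrt g,\qquad t=\tau\omega_G .$$

Note that w/(bt) = ω_G/τ. We show that all minor cells of G together have

$$\text{cost}\lesssim t,\qquad\text{error}\lesssim\frac w{bt}+\frac{|G|}{gb}+w. \tag{6.6}$$

Let S_G be the union of the minor cells whose level satisfies b2^{−j} ≤ 2t. Make each of its records a singleton bundle with flow b.

- If π(S_G) < t, use the global reservoir. The cost is at most 2t. By (6.3), the error of z is ≲ 1/(gb)+π_z.
- Otherwise use the reservoir **1**_{S_G} and amplitudes α_z = min{g, t/π_z} ≥ b/2. Since S_G lies in one group, Property 1 gives H(U) ≤ t and H(−𝔼U) ≤ 2t. The error of z is ≲ 1/(gb)+π_z/(bt).

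**Step 4: the remaining minor cells.** Write C_j for the remaining cell of level j in G, and w_j for its mass. Put two such cells in the same *class* if their masses lie in the same interval (2^{−l−1}, 2^{−l}]. Let i(j) be the largest level in the class of j, and let s_j = 2^{j−i(j)}. Summing geometric series, first within and then across classes, gives

$$\sum_j\sqrt{w_js_j}\lesssim\sqrt w. \tag{6.7}$$

Set

$$t_j=t\min\Big\{1,\sqrt{\frac{w_j}{ws_j}}\Big\},\qquad p_j=\frac{2^jt_j}b .$$

These levels satisfy 2^j < b/(2t), so Σp_j ≤ 1. Select level j with probability p_j, and put U = 0 if none is selected. On selecting j, draw independent uniform bits ξ_z and put

$$U=\Big(-b\sum_{z\in C_j}\xi_ze_z\Big)^{r},\qquad r=\mathbf 1_{C_{i(j)}} .$$

This report casts doubt on random records of C_j and moves their mass to a cell of comparable total mass whose records are at the same level or lighter.

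Since w_j ≤ 2w_{i(j)}, we have |U_z| ≤ 2b and H(U) ≤ 2b·2^{−i(j)}. By (6.7),

$$\mathbb EH(U)\le2\sum_jt_js_j\lesssim t .$$

Moreover, −𝔼U ≤ Σ_j (bp_j/2)**1**_{C_j}. All these cells lie in one group, so H takes a maximum over them and H(−𝔼U) ≤ t/2.

By (6.1), each z ∈ C_j receives information p_j b²/4. As |C_j|2^{−j} ≤ 2w_j, the total error is at most

$$8\sum_j\frac{w_j}{bt_j}\le\frac8{bt}\Big(w+\sqrt w\sum_j\sqrt{w_js_j}\Big)\lesssim\frac w{bt}.$$

This proves (6.6). The numbers ω_G sum to at most √(Λ/g).

**Step 5: reservoir masses.** At most m non-global reservoirs are in use, and their pointwise sum is at most 1. Make each one a single-feature bundle with the global reservoir.

Each satisfies ‖d_r‖² ≤ 16. In Steps 2 and 3, the records using r have total mass at most 4π(r). In Step 4, let j₀ and i be the smallest and largest levels of a class. Then 2^{−j₀} ≤ 2w_{j₀} ≤ 4w_i, so

$$\sum_{z:\,r(z)=r}\pi_z^2\le\sum_{j\text{ in the class}}w_j2^{-j}\le4w_i2^{-j_0}\le16w_i^2 .$$

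Hence (6.3) applies. The numbers √π(r) sum to at most 2 over Step 2. Over Steps 3 and 4 for one group, they sum to ≲ √w_G ≤ k_G, again by a geometric series. Since Λ ≥ 1, the ω's of this step sum to ≲ 1+√(Λ/g).

**Step 6: summation.** Realize all singleton bundles with the global reservoir by one application of Lemma 4, and Step 5 by another. We now have five families of independent designs: these two applications, the blocks, the sets S_G, and Step 4.

Within each family, the features and the reservoirs each sum pointwise to at most 1, or the designs have disjoint supports. The total is therefore a design with a universal constant K. By (6.2), (6.3) and (6.6),

$$\text{cost}\lesssim\tau\big(1+\sqrt{\Lambda/g}\big)=\gamma,\qquad\text{error}\lesssim\frac{1+\sqrt{\Lambda/g}}\tau+\frac m{gb}+1\lesssim\Psi .$$

Run the construction with γ divided by a sufficiently large universal constant, and apply Lemma 3. ∎

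### 6.3. Unknown Prior

The randomizer of Theorem 4 depends on the distribution being estimated. A pilot round removes this dependence.

**Theorem 5 (Two rounds suffice).** *Fix 𝒵, a, 0 < ε < ∞ and 0 < γ ≤ 1. There are two-round protocols, not depending on π, with the following properties. For all sufficiently large n, the advantage against each user is at most γ under every distribution. For every full-support π,*

$$\limsup_n\ n\sup_{\pi'\in\mathcal N}\mathbb E_{\pi'}\|\hat\pi-\pi'\|^2\lesssim\Psi .$$

**Proof 8.** We first note that Λ is stable. If two priors are within a factor 2 of each other, levels differ by at most one. The mass of a cell under one prior is then at most twice the total mass of three adjacent cells under the other. Shifting the coefficients c_C shows that k_G changes by a factor of at most 3√2. So Λ changes by a factor of at most 18.

The first ⌈√n⌉ users apply ε-LDP generalized randomized response with probability γ, and otherwise report ⊥. Their advantage is at most γ under every prior, and their randomizer has a bounded unbiased decoder. Project the resulting estimate onto the distributions whose masses are all at least 1/n, and call the result π̃. Then 𝔼‖π̃−π′‖₁ → 0 uniformly in the true distribution π′.

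The other users apply Theorem 4 for π̃ and γ/2. The estimate π̂ averages their decoded reports.

The advantage of a fixed attack has the form Σ_{z,z′} π_z π_{z′} Δ(z,z′) with |Δ| ≤ 1. Hence the advantage against a second-round user is at most γ/2 + 2𝔼‖π̃−π′‖₁. This is at most γ for large n.

Given π̃, the decoder has mean π′, and

$$\mathbb E_{\pi'}\|\psi-\pi'\|^2\le\mathbb E_{\pi'}\|\psi-\tilde\pi\|^2\le\Big(\max_z\frac{\pi'_z}{\tilde\pi_z}\Big)\,\mathbb E_{\tilde\pi}\|\psi-\tilde\pi\|^2 .$$

By Hoeffding's inequality, π̃ is within a factor 2 of π′ except with probability exp(−Ω(√n)), uniformly over 𝒩. On that event the right side is ≲ Ψ, by stability. Off that event it is O(n) for fixed m, ε and γ, because π̃_z ≥ 1/n and Λ ≤ m. Dividing by n−⌈√n⌉ completes the proof. ∎

## 7. Comparison with Standard Protocols

Call a randomizer **equidistant** if all pairs of distinct inputs give the same total variation distance between report distributions. This includes the frequency oracles audited in [22]: generalized randomized response, subset selection, unary encoding, histogram encoding, and local hashing with pairwise independent hashes. They remain equidistant under every choice of their parameters and under subsampling of users.

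**Corollary 1 (Suboptimality of equidistant randomizers).** *Let m ≥ 4. Let π give mass 1/4 to each of two records and spread the rest uniformly, and assume no aux. Every equidistant ε-LDP randomizer with Adv_π ≤ γ and an unbiased decoder satisfies*

$$V\ge\frac m{64\,g\gamma}.$$

*The same holds for any single ε-LDP randomizer whose advantage is at most γ under all priors. At ε = 1, Theorem 4 achieves V ≲ m+1/γ.*

**Proof 9.** Write Q_z = Q(·|z). By Lemma 1,

$$\gamma\ge\pi_z\,\mathbb E(u_z)_+=\pi_z\,\mathrm{TV}(Q_z,q).$$

The two heavy records are therefore at distance at most 8γ. For an equidistant randomizer, so are all pairs. For a randomizer that is safe under all priors, the same follows from uniform two-point priors.

By convexity, 𝔼(u_z)₊ = TV(Q_z,q) ≤ 8γ for every z. By (3.1), I_z ≤ (g+b)·8γ ≤ 16gγ. Now apply (3.2) with μ_z = 1. The last claim follows from Λ ≤ e in (4.1). ∎

At ε = 1 and γ = 1/m, the standard oracles thus need variance of order at least m² on this prior, while order m is achievable. The corollary also shows that the pilot round cannot be replaced by one fixed randomizer with an unbiased decoder.

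## 8. Conclusion

For local frequency estimation with squared error and perfect reconstruction, Theorem 1 splits the optimal error into three terms:

- The term m/(gb) is the familiar cost of LDP.
- The term 1/γ is paid by every local protocol, because learning the population gives the adversary an advantage on participants.
- The term Λ/(gγ) is the cost of the adversary's auxiliary knowledge under LDP.

Reaching this optimum can require adapting the randomizer to the prior and to *aux*, beyond tuning ε.

Our general characterization holds up to constants, and for unknown priors it is asymptotic in the number of users. It assumes that the designer knows the function a. Taking a(z) = z removes that assumption and covers every loss, at the price shown in Table 4.1. We do not determine the optimum for a specific partial-reconstruction radius η > 0, such as a hop distance on a road network.

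## Bibliography

[1] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, and Z. Sun. "Context-Aware Local Differential Privacy". In: *ICML*. 2020.

[2] H. H. Arcolezi and S. Gambs. *Revisiting Locally Differentially Private Protocols: Towards Better Trade-offs in Privacy, Utility, and Attack Resistance*. Preprint. 2025.

[3] B. Balle, G. Cherubin, and J. Hayes. "Reconstructing Training Data with Informed Adversaries". In: *IEEE S&P*. 2022.

[4] L. P. Barnes, W.-N. Chen, and A. Özgür. "Fisher Information under Local Differential Privacy". In: *IEEE Journal on Selected Areas in Information Theory* 1 (2020).

[5] L. P. Barnes, Y. Han, and A. Özgür. "Lower Bounds for Learning Distributions under Communication Constraints via Fisher Information". In: *JMLR* 21 (2020).

[6] R. Bhatia and C. Davis. "A Better Bound on the Variance". In: *American Mathematical Monthly* 107 (2000).

[7] E. Blais, C. L. Canonne, and T. Gur. "Distribution Testing Lower Bounds via Reductions from Communication Complexity". In: *ACM Transactions on Computation Theory* 11 (2019).

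[8] M. Cairney-Leeming, S. Bombari, and M. Mondelli. *A Sharp Transition in Data Reconstruction under Differential Privacy*. 2026. arXiv: 2609.37344.

[9] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. "Robust Traceability from Trace Amounts". In: *FOCS*. 2015.

[10] F. Esponda. *Negative Surveys*. Preprint. 2006.

[11] E. Ghazi and I. Issa. "Total Variation Meets Differential Privacy". In: *IEEE Journal on Selected Areas in Information Theory* 5 (2024).

[12] R. D. Gill and B. Y. Levit. "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound". In: *Bernoulli* 1 (1995).

[13] R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, and N. Bielova. *Beyond Epsilon: A Principled QIF Framework for Local Differential Privacy*. 2026. arXiv: 2605.26465.

[14] P. Guerra-Balboa, A. Sauer, H. H. Arcolezi, and T. Strufe. *Understanding Disclosure Risk in Differential Privacy with Applications to Noise Calibration and Auditing*. 2026.

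[15] P. Guerra-Balboa, A. Sauer, and T. Strufe. "Analysis and Measurement of Attack Resilience of Differential Privacy". In: *WPES*. 2024.

[16] M. E. Gursoy et al. "An Adversarial Approach to Protocol Analysis and Selection in Local Differential Privacy". In: *IEEE Transactions on Information Forensics and Security* 17 (2022).

[17] T. Holmstedt. "Interpolation of Quasi-Normed Spaces". In: *Mathematica Scandinavica* 26 (1970).

[18] P. Kairouz, S. Oh, and P. Viswanath. "Extremal Mechanisms for Local Differential Privacy". In: *JMLR* 17 (2016).

[19] B. Kulynych et al. "Unifying Re-Identification, Attribute Inference, and Data Reconstruction Risks in Differential Privacy". In: *NeurIPS*. 2025. arXiv: 2507.06969.

[20] A. Levi and Y. Dagan. *A Theoretical Reduction From Membership Inference to Reconstruction Attacks Against Learners*. 2026. arXiv: 2611.11680.

[21] M. Pan. *Strict Optimality of Frequency and Distribution Estimation Under Local Differential Privacy*. 2026. arXiv: 2603.11523.

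[22] A. Sauer. *Measurement of Attack Resilience of Differential Privacy*. Master's thesis. Karlsruhe Institute of Technology, 2025.

[23] L. Steinberger. "Efficiency in Local Differential Privacy". In: *Annals of Statistics* 52 (2024).

[24] M. Ye and A. Barg. "Optimal Schemes for Discrete Distribution Estimation Under Locally Differential Privacy". In: *IEEE Transactions on Information Theory* 64 (2018).
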